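\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PX}{\mathbf{P}_X}
\newcommand{\hF}{\widehat F}

\title{A short convergence proof for the variance-based Bregman
extragradient algorithm with line search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper gives a short, self-contained proof of the theorem of Long, He and Huang that their Bregman extragradient algorithm with line search converges almost surely under the Minty condition. Their Lipschitz assumption compares two different samples, and we observe that it forces almost every sample operator to equal the mean operator. The probabilistic analysis can therefore be removed, and the classical mirror-prox estimate finishes the proof. No condition on higher moments, independence or sample sizes is needed. The same estimate gives their $\mathcal{O}(1/k)$ rate for the squared natural residual with a smaller constant. Finally, examples show that the Lipschitz assumption can be neither dropped nor replaced by its usual one-sample form.
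\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X\subseteq\R^n$ be closed and convex, let $\xi$ be a random variable with distribution $\mathbf{P}$ on a space $\Xi$, and let $f:\R^n\times\Xi\to\R^n$ be measurable with mean $F(x):=\E[f(x,\xi)]$. The stochastic variational inequality (SVI) asks for a point $x^*\in X$ with
\begin{equation}\label{svi}
F(x^*)^T(x-x^*)\ge0,\quad\forall x\in X.
\end{equation}
We write $X^*$ for its solution set. Stochastic approximation methods for \eqref{svi} have access to $F$ only through samples of $f$. We are concerned with one such method, which chooses its stepsizes by a line search.

\subsection{Extragradient schemes for the SVI}

The extragradient method is due to Korpelevich \cite{K}. Iusem et al. \cite{I2017} combined it with growing sample sizes to solve pseudomonotone SVIs, and in \cite{I2019} they added a line search so that the Lipschitz constant need not be known. The accepted stepsize is then correlated with the samples, a difficulty that they handled by empirical process theory. Recently, Xiao et al. \cite{XSX} obtained complexity bounds for a periodically restarted line search on a compact set by elementary conditioning. In both \cite{I2019} and \cite{XSX}, the line search evaluates the \emph{same} sample at the current point and at the trial point.

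\subsection{Bregman generalizations}

Nemirovski \cite{N} replaced the projections by Bregman prox-mappings, which gives the mirror-prox scheme
\[
y_k=\PX(x_k,\gamma_kF(x_k)),\qquad x_{k+1}=\PX(x_k,\gamma_kF(y_k)).
\]
Dang and Lan \cite{DL} analyzed this scheme under the Minty condition. They also proved convergence of a line search version for continuous $F$, under conditions on the prox-mapping that hold when the distance generating function has a Lipschitz gradient. Kannan and Shanbhag \cite{KS} studied a stochastic version with diminishing stepsizes.

Long et al. \cite{LHH} proposed a stochastic version whose line search compares two \emph{independent} samples. Their main result \cite[Theorem 3.1]{LHH} states that the iterates converge almost surely (a.s.) to a solution. Its proof passes through a residual characterization of solutions, a termination result, a conditional $\mathcal{L}_2$ bound on the stepsizes, a stochastic accumulation point lemma and a recursion in conditional expectation. This raises a question: how much of this analysis does the theorem need? We show that none of the probabilistic estimates is needed.

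\subsection{Contributions}

\begin{itemize}
\item We observe that the Lipschitz assumption of \cite{LHH} makes the oracle exact a.s. (Lemma \ref{lem:exact}). We have not seen this pointed out before. It is the source of the simplification, and it also shows that the theorem does not cover oracles with positive variance.

\item We prove \cite[Theorem 3.1]{LHH} from a subset of the hypotheses used there. The whole argument consists of Lemmas \ref{lem:exact} and \ref{lem:prox} and the proof of Theorem \ref{thm:main}. Its deterministic part is a shortened form of the arguments of \cite{N,DL}, and is written out in full.

\item We deduce the residual rate of \cite{LHH} by summing one inequality. We also show that the algorithm can break down when the variance is positive, and adapt the proof to a safeguarded version that tolerates noise.
\end{itemize}

Section \ref{sec:pre} contains the two lemmas, and Section \ref{sec:main} the algorithm and the convergence proof. The later sections are not used in that proof: Section \ref{sec:rate} treats rates, Section \ref{sec:ex} gives the examples and the noisy case, and Section \ref{sec:con} concludes.

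\section{Preliminaries}\label{sec:pre}

Throughout, $\|\cdot\|$ is the Euclidean norm. For a sample $\zeta=(\zeta_1,\dots,\zeta_N)$ whose entries have distribution $\mathbf{P}$, put $\hF(x;\zeta):=\frac1N\sum_{j=1}^Nf(x,\zeta_j)$. Let $s$ be continuously differentiable and $\alpha$-strongly convex on $X$, with $\alpha>0$. Its Bregman distance and prox-mapping are
\[
V(x,z):=s(z)-s(x)-\nabla s(x)^T(z-x),\qquad
\PX(x,r):=\operatorname*{argmin}_{z\in X}\{r^Tz+V(x,z)\}.
\]
The function $V$ is continuous on $X\times X$, vanishes on the diagonal, and satisfies
\begin{equation}\label{sc}
V(x,z)\ge\frac\alpha2\|x-z\|^2,\quad\forall x,z\in X.
\end{equation}

From Assumption 2.1 of \cite{LHH} we keep only the following inequality.

\begin{assumption}\label{ass:lip}
There is a function $L:\Xi\times\Xi\to[0,\infty)$ such that, for $\mathbf{P}\otimes\mathbf{P}$-almost every $(\xi,\eta)$,
\begin{equation}\label{lip}
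\|f(x,\xi)-f(y,\eta)\|\le L(\xi,\eta)\|x-y\|,\quad\forall x,y\in\R^n.
\end{equation}
\end{assumption}

\begin{lemma}\label{lem:exact}
Under Assumption \ref{ass:lip}, $f(\cdot,\xi)=F$ for almost every $\xi$, and $F$ is Lipschitz continuous with some constant $\ell$.
\end{lemma}

\noindent{\bf Proof.} By Fubini's theorem, we can fix $\eta$ such that \eqref{lip} holds for almost every $\xi$. Taking $y=x$ gives $f(\cdot,\xi)=f(\cdot,\eta)$ for all these $\xi$, and integrating in $\xi$ gives $F=f(\cdot,\eta)$. For any one such $\xi$, \eqref{lip} now says that $F$ is Lipschitz with constant $\ell:=L(\xi,\eta)$. \hfill$\square$

\medskip
The second lemma is the standard three-point inequality; see \cite{CT}.

\begin{lemma}\label{lem:prox}
If $x\in X$ and $p=\PX(x,r)$, then
\[
r^T(p-u)\le V(x,u)-V(p,u)-V(x,p),\quad\forall u\in X.
\]
\end{lemma}

\noindent{\bf Proof.} By the definition of $V$, the right side equals $(\nabla s(p)-\nabla s(x))^T(u-p)$. The claim is therefore the optimality condition $(r+\nabla s(p)-\nabla s(x))^T(u-p)\ge0$, which characterizes $p$. \hfill$\square$

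\section{Algorithm and convergence analysis}\label{sec:main}

\subsection{Algorithm}

We recall the algorithm of \cite{LHH}, writing $y_k$ for its point $x_{k+1/2}$ and $\bar\gamma$ for its first trial stepsize $\gamma_0$.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm 1 (Long, He and Huang \cite{LHH})}

\smallskip
{\bf Step 0:} Fix $x_0\in X$, $\bar\gamma,\theta\in(0,1)$ and sample sizes $N_k\ge1$. Put $\Gamma:=\{\bar\gamma\theta^l: l=0,1,\dots\}$ and $k:=0$.

{\bf Step 1:} Draw a sample $\xi_k$ of size $N_k$. Redraw it as long as $x_k=\PX(x_k,\theta^{-1}\bar\gamma\hF(x_k;\xi_k))$.

{\bf Step 2:} Draw a sample $\xi_{k+1/2}$ of size $N_k$. With $y_k(\gamma):=\PX(x_k,\gamma\hF(x_k;\xi_k))$, let $\gamma_k$ be the largest $\gamma\in\Gamma$ that passes the test
\begin{equation}\label{test}
\gamma^2\|\hF(x_k;\xi_k)-\hF(y_k(\gamma);\xi_{k+1/2})\|^2\le\alpha V(x_k,y_k(\gamma)).
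\end{equation}

{\bf Step 3:} Put $y_k:=y_k(\gamma_k)$ and $x_{k+1}:=\PX(x_k,\gamma_k\hF(y_k;\xi_{k+1/2}))$. Increase $k$ by one and go to Step 1.
}}

\begin{remark}
By Lemma \ref{lem:exact} and the optimality condition, a.s. the equality in Step 1 holds exactly when $x_k\in X^*$. In that case the algorithm stays at the solution $x_k$ and redraws forever. We then continue both sequences by the constant $x_k$, which is also what Steps 2 and 3 would produce, with stepsize $\bar\gamma$. The redrawing can thus be ignored.
\end{remark}

The other hypothesis is the Minty condition \cite[Assumption 3.2]{LHH}, together with the standing assumption there that a solution exists.

\begin{assumption}\label{ass:minty}
$X^*\ne\emptyset$, and $F(x)^T(x-u)\ge0$ for all $x\in X$ and $u\in X^*$.
\end{assumption}

\subsection{Convergence analysis}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:lip} and \ref{ass:minty}, a.s. every line search in Algorithm 1 terminates, and the sequences $\{x_k\}$ and $\{y_k\}$ are bounded and converge to the same point of $X^*$.
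\end{theorem}

\noindent{\bf Proof.} Only countably many samples are drawn. By Lemma \ref{lem:exact}, we may therefore work on an event of probability one on which every operator $\hF$ equals $F$. Let $\gamma_*=\bar\gamma\theta^m$ be the largest element of $\Gamma$ with $\gamma_*\ell<\alpha/\sqrt2$. By \eqref{sc}, $\gamma_*$ always passes \eqref{test}. Hence $\gamma_k$ exists and $\gamma_k\ge\gamma_*$.

Put $a_k:=\gamma_k\hF(x_k;\xi_k)$ and $b_k:=\gamma_k\hF(y_k;\xi_{k+1/2})$. For every $u\in X$, Lemma \ref{lem:prox} gives
\begin{align}
a_k^T(y_k-u)&\le V(x_k,u)-V(y_k,u)-V(x_k,y_k),\label{first}\\
b_k^T(x_{k+1}-u)&\le V(x_k,u)-V(x_{k+1},u)-V(x_k,x_{k+1}).\label{second}
\end{align}
Young's inequality, followed by \eqref{test} and \eqref{sc}, gives
\begin{equation}\label{young}
\begin{split}
(b_k-a_k)^T(y_k-x_{k+1})&\le\frac{1}{2\alpha}\|b_k-a_k\|^2+\frac\alpha2\|y_k-x_{k+1}\|^2\\
&\le\frac12V(x_k,y_k)+V(y_k,x_{k+1}).
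\end{split}
\end{equation}
Taking $u=x_{k+1}$ in \eqref{first} and adding the result to \eqref{second} and \eqref{young}, we get
\begin{equation}\label{key}
b_k^T(y_k-u)+\frac12V(x_k,y_k)\le V(x_k,u)-V(x_{k+1},u),\quad\forall u\in X.
\end{equation}
For $u\in X^*$, the first term is $\gamma_kF(y_k)^T(y_k-u)\ge0$. So $V(x_k,u)$ is nonincreasing and converges, and $V(x_k,y_k)\to0$. By \eqref{sc}, $\{x_k\}$ is bounded and $y_k-x_k\to0$.

Let a subsequence of $\{x_k\}$ converge to $\hat x\in X$. Along it, the right side of \eqref{first} tends to $0$ for each $u\in X$. Dividing by $\gamma_k\ge\gamma_*$ and passing to the limit gives $F(\hat x)^T(\hat x-u)\le0$, that is, $\hat x\in X^*$. Therefore $V(x_k,\hat x)$ converges, and the subsequence shows that its limit is $0$. By \eqref{sc}, $x_k\to\hat x$, and hence $y_k\to\hat x$. \hfill$\square$

\begin{remark}
\begin{itemize}
\item[(i)] The printed statement of \cite[Theorem 3.1]{LHH} names only the Minty condition. Its proof also uses Assumptions 2.1 and 3.3 of that paper, through its Lemma 3.2, where inequality (3.8) is \eqref{lip} applied to two different samples. Example \ref{ex:jump} shows that the Minty condition alone is not enough.

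\item[(ii)] We have dropped the moment bounds in \cite[Assumption 2.1]{LHH}, the independence of the samples, the condition $\sum_k1/N_k<\infty$ and the restriction $\alpha>1$. Nor do we need $\nabla s$ to be Lipschitz, as it is in the termination proof of \cite{LHH}.

\item[(iii)] Inequality \eqref{key} is the mirror-prox estimate of \cite{N}; see also \cite[Lemma 4.2]{DL}. The last paragraph is the usual Fej\'er argument; compare \cite[Lemma 3.5]{DL}. Since \eqref{first} serves both for the descent and for identifying the limit, no residual function is needed. The single number $\gamma_*$ gives both termination and the stepsize bound.
\end{itemize}
\end{remark}

\section{Convergence rate and complexity}\label{sec:rate}

Let $R_k:=\|x_k-\PX(x_k,\gamma_kF(x_k))\|$ be the natural residual.

\begin{cor}\label{cor:rate}
Under Assumptions \ref{ass:lip} and \ref{ass:minty}, for any sample sizes, any $x^*\in X^*$ and any $k\ge0$,
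\[
\min_{0\le i\le k}\E[R_i^2]\le\frac{4V(x_0,x^*)}{\alpha(k+1)}.
\]
\end{cor}

\noindent{\bf Proof.} We have $R_i=\|x_i-y_i\|$ a.s. Summing \eqref{key} with $u=x^*$ and using \eqref{sc} gives $\frac\alpha4\sum_{i=0}^kR_i^2\le V(x_0,x^*)$ a.s. Take expectations. \hfill$\square$

\begin{remark}
\begin{itemize}
\item[(i)] This contains \cite[Theorem 4.2]{LHH}, whose bounds have the form $8[V(x_0,x^*)+C]/(\alpha(k+1))$ with $C\ge0$.

\item[(ii)] Accuracy $\varepsilon$ is reached in $\mathcal{O}(1/\varepsilon)$ iterations, and iteration $i$ makes at most $(m+2)N_i$ oracle calls. With $N_k=1$, the oracle complexity is thus $\mathcal{O}(1/\varepsilon)$. The two schedules of \cite{LHH}, $N_k\asymp k(\ln k)^{1+b}$ and $N_k\asymp k^{3/2}$, give $\mathcal{O}(\varepsilon^{-2}\ln^{1+b}(1/\varepsilon))$ and $\mathcal{O}(\varepsilon^{-5/2})$. We do not claim the bound $\mathcal{O}(\varepsilon^{-2})$ reported there for these schedules. For the first, the count (4.16) in \cite{LHH} contains the same logarithm. For the second, the bound fails by Example \ref{ex:gap}.

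\item[(iii)] For bounded $X$ with $\|F\|\le B_*/2$, \cite[Theorem 4.1]{LHH} bounds the gap function $g(x):=\sup_{z\in X}F(x)^T(x-z)$ in terms of a parameter $\beta>0$ and a bound $M$ on $\E[V(x_k,x^*)]$. For every $k$, its right side is at least
\[
\frac{2M\bar\gamma}{\alpha\beta}+\frac{\beta B_*^2}{4\bar\gamma}\ge B_*\sqrt{2M/\alpha}.
\]
With $M=\max_XV(\cdot,x^*)$, this exceeds or equals $g$ on all of $X$, since $\operatorname{diam}X\le2\sqrt{2M/\alpha}$ by \eqref{sc}. The inequality then holds but gives no rate. Example \ref{ex:gap} shows that the gap need not be $\mathcal{O}(1/k)$.
\end{itemize}
\end{remark}

\section{Examples and noisy oracles}\label{sec:ex}

\subsection{Limits of the results}

In this subsection $s(x)=\|x\|^2$ and $\alpha=2$, so $\PX(x,r)$ is the projection of $x-r/2$ onto $X$. When $X=\R$, the test \eqref{test} reads $(A-B)^2\le A^2/2$, where $A:=\hF(x_k;\xi_k)$ and $B:=\hF(y_k(\gamma);\xi_{k+1/2})$.

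\begin{ex}[The Minty condition alone]\label{ex:jump}
Let $X=\R$, $x_0=2$ and $f(\cdot,\xi)=F$, where $F(x)=x$ for $x\le1$ and $F(x)=4$ for $x>1$. Then $X^*=\{0\}$ and Assumption \ref{ass:minty} holds. If $x_k>1$, the test reads $(4-B)^2\le8$, so it is passed exactly when $y_k(\gamma)>1$. Every line search therefore terminates, with $x_{k+1}=y_k>1$, and the iterates do not converge to the solution.
\end{ex}

\begin{ex}[The one-sample Lipschitz condition]\label{ex:noise}
Let $X=\R$ and $f(x,\xi)=\arctan x+\xi$, with independent standard normal samples. Then $|f(x,\xi)-f(y,\xi)|\le|x-y|$, all moments are finite, and Assumption \ref{ass:minty} holds. For any $N_0$, the event $\hF(x_0;\xi_0)>0>\hF(x_0;\xi_{1/2})$ has positive probability. On it, $y_0(\gamma)<x_0$, and so $B<0<A$ for all $\gamma>0$. The first line search never terminates.
\end{ex}

\begin{ex}[Slow convergence]\label{ex:gap}
Let $X$ be the closed unit disc in $\mathbb{C}=\R^2$, let $x_0=1/2$, and let $f(z,\xi)=F(z)=\mathrm{i}|z|^6z$ on $X$, extended by composition with the projection onto $X$. Since $F(z)$ is orthogonal to $z$, we have $g(z)=|z|^7$ and $X^*=\{0\}$, and both assumptions hold. By \eqref{key}, $|x_k|\le1/2$. With $t:=\gamma_k|x_k|^6/2\le2^{-7}$, neither projection is active, and
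\[
y_k=(1-\mathrm{i}t)x_k,\qquad x_{k+1}=\big[1-(1+t^2)^3(t^2+\mathrm{i}t)\big]x_k.
\]
Thus $|x_{k+1}|\ge(1-2t^2)|x_k|$. For $w_k:=|x_k|^{12}$, this gives $w_{k+1}\ge w_k(1-6w_k)$, so $1/w_{k+1}\le1/w_k+7$. Consequently
\[
g(x_k)\ge(2^{12}+7k)^{-7/12},\qquad R_k^2\ge\frac{\gamma_*^2}{4}(2^{12}+7k)^{-7/6}.
\]
The smallest gap up to iteration $k$ is therefore not $\mathcal{O}(1/k)$. If $N_k\asymp k^{3/2}$, reaching $R_k^2\le\varepsilon$ takes $\Omega(\varepsilon^{-15/7})$ oracle calls.
\end{ex}

\subsection{Application of the proof to noisy oracles}

In view of Example \ref{ex:noise}, the algorithm must be changed if noise is to be allowed. Omit the redrawing, try only the stepsizes $\bar\gamma\theta^l$ with $l\le k$ at iteration $k$, and put $\gamma_k:=0$ if none of them passes. The proof above then extends by the standard quasi-Fej\'er argument \cite{C}, for larger samples than those of \cite{LHH}.

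\begin{proposition}\label{prop:noise}
Suppose that Assumption \ref{ass:minty} holds, $F$ is $\ell$-Lipschitz on $X$, and $\E\|f(x,\xi)-F(x)\|^2\le v^2$ on $X$. If all draws are independent and $\sum_kN_k^{-1/2}<\infty$, then the sequences $\{x_k\}$ and $\{y_k\}$ of the modified algorithm converge a.s. to the same point of $X^*$.
\end{proposition}

\noindent{\bf Proof.} To avoid the dependence of $\gamma_k$ on the samples, sum the errors over all trial stepsizes:
\[
\delta_k:=\sum_{\gamma\in\Gamma}\gamma\Big(\|\hF(x_k;\xi_k)-F(x_k)\|+\|\hF(y_k(\gamma);\xi_{k+1/2})-F(y_k(\gamma))\|\Big).
\]
For fixed $\gamma$, each sample is independent of the point at which it is evaluated. Hence $\E[\delta_k]\le2\bar\gamma v(1-\theta)^{-1}N_k^{-1/2}$, and $\sum_k\delta_k<\infty$ a.s. Fix such an outcome.

The derivation of \eqref{key} did not use exactness of the oracle, and it is valid for $\gamma_k=0$. Let $u\in X^*$ and $W_k:=\alpha+V(x_k,u)$. Then $b_k^T(y_k-u)\ge-\delta_k\|y_k-u\|$, and
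\[
\|y_k-u\|\le1+\tfrac12\|x_k-u\|^2+\tfrac12\|x_k-y_k\|^2\le\big(W_k+V(x_k,y_k)\big)/\alpha.
\]
Once $\delta_k\le\alpha/4$, \eqref{key} yields $W_{k+1}+\frac14V(x_k,y_k)\le(1+\delta_k/\alpha)W_k$. So $W_k/\prod_{i<k}(1+\delta_i/\alpha)$ is eventually nonincreasing. It follows that $V(x_k,u)$ converges, $\{x_k\}$ is bounded and $y_k-x_k\to0$.

Define $\gamma_*=\bar\gamma\theta^m$ as before. If $k\ge m$ and $\gamma_k<\gamma_*$, then $\gamma_*$ failed \eqref{test}, and \eqref{sc} gives
\[
(\alpha/\sqrt2-\gamma_*\ell)\|x_k-y_k(\gamma_*)\|\le\delta_k.
\]
With $\gamma_k':=\max\{\gamma_k,\gamma_*\}$, we therefore have $y_k(\gamma_k')-x_k\to0$. Also $\hF(x_k;\xi_k)-F(x_k)\to0$. By Lemma \ref{lem:prox}, \eqref{first} holds with $\gamma_k'$ and $y_k(\gamma_k')$ in place of $\gamma_k$ and $y_k$. The last paragraph of the proof of Theorem \ref{thm:main} now applies to this inequality. \hfill$\square$

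\section{Conclusion}\label{sec:con}

Under the Lipschitz assumption of \cite{LHH}, Algorithm 1 coincides a.s. with deterministic mirror-prox with backtracking. Its convergence and its residual rate then follow from the estimate \eqref{key}. With positive variance the line search may fail, and a safeguarded version converges when $\sum_kN_k^{-1/2}<\infty$. We have not determined whether $\sum_k1/N_k<\infty$ suffices for that version.

\end{document}
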